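# How Contractive Must a Marginalized Operator Be for Policy Iteration?

Claude

*Autonomous unpublished manuscript*

## Abstract

Any contractive marginalized operator evaluates a fixed policy correctly, even if its TD weights are inaccurate. We ask how small the contraction rate $\eta$ must be when the operator is used inside policy iteration. For greedy updates, the exact worst-case threshold is $(1-\gamma)^2/(1+\gamma^2)$. Below it, the iteration converges on every finite MDP. Above it, the iteration can be attracted to a cycle of suboptimal policies. For normalized weights, the exact threshold is $(1-\gamma)^2$. For soft updates with step size $\alpha$, we determine the boundary for all $(\alpha,\eta,\gamma)$ up to a universal constant. In particular, an operator that halves the evaluation error tolerates step sizes only of order $(1-\gamma)^3$, even if its weights are non-negative and normalized. By contrast, it suffices to delay each greedy update by a number of evaluation steps that is logarithmic in the horizon.

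## 1 Introduction

Off-policy evaluation is often a subroutine of policy optimization. The target policy changes between calls, and each call starts from the previous estimate. Marginalized operators (Tang et al., 2022) were designed with this use in mind. They correct a Q-function by a weighted average of Bellman errors, with weights that can be learned like marginalized importance sampling (IS) ratios.

An attractive property of these operators is that errors in the weights do not move the fixed point. Tang et al. therefore propose contraction as the practical requirement on learned weights, and they experiment with the operators inside hard and soft policy iteration. Their guarantees, however, concern a fixed target policy. In policy iteration, evaluation errors change the policy, and changes of policy create new evaluation errors. *How much contraction does this feedback loop need?*

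We show that the answer is governed by one number,

$$
\Lambda=\frac{\eta}{1-\eta}\cdot\frac{\alpha}{1-\gamma+\gamma\alpha}\cdot\frac{2\gamma}{(1-\gamma)^2},
$$

where $\eta$ is the contraction rate and $\alpha$ is the policy step size. The iteration converges whenever $\Lambda<1$. For hard updates it can fail whenever $\Lambda>1$, and for soft updates it can fail whenever $\Lambda$ exceeds a universal constant (Section 3). The last statement is the main technical result. It requires an MDP in which arbitrarily small policy steps repeatedly build up a large loss and then release it abruptly (Section 4).

All results concern expected operators in finite MDPs. The negative results are worst-case over the MDP and the weights. They identify what a contraction rate can certify, and do not say that typical learned weights fail.

## 2 Background

### 2.1 Markov decision processes

Consider a finite MDP with discount $\gamma\in(0,1)$ and horizon $H=(1-\gamma)^{-1}$. Action sets may depend on the state. We write $z=(x,a)$ for state-action pairs, $R$ for the reward vector, and $P^\pi$ for the transition matrix on pairs. The value functions are $V^\pi,Q^\pi$, with optima $V^*,Q^*$. The discounted visitation distribution $d_z^\pi$ from $z$ solves the balance equation

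$$
d_z^\pi-\gamma(P^\pi)^Td_z^\pi=(1-\gamma)\delta_z .
$$

### 2.2 Marginalized operators

Given a behavior policy $\mu$, a target policy $\pi$ and TD weights $w$, the marginalized operator is

$$
\mathcal M_\pi^wQ(z)=Q(z)+H\,\mathbb E_{z'\sim d_z^\mu}\big[w_z(z')\,(R+\gamma P^\pi Q-Q)(z')\big].
$$

Let $d_z^w=w_z\odot d_z^\mu$. The residual error vector is $E_z^w=(1-\gamma)\delta_z+\gamma(P^\pi)^Td_z^w-d_z^w$. Let $A$ be the *error matrix* with rows $A_z=HE_z^w$. Since $R+\gamma P^\pi Q-Q=-(I-\gamma P^\pi)(Q-Q^\pi)$, we have

$$
\mathcal M_\pi^wQ-Q^\pi=A\,(Q-Q^\pi). \tag{1}
$$

The contraction rate is thus $\max_z\|A_z\|_1$ (Tang et al., 2022, Proposition 1).

If every $d_z^\mu$ has full support, then every matrix $A$ is an error matrix. Indeed, the balance equation shows that $A$ is produced by the weights

$$
w_z=\frac{d_z^\pi-\sum_{z'}A(z,z')\,d_{z'}^\pi}{d_z^\mu}. \tag{2}
$$

We call weights *normalized* if $\mathbb E_{d_z^\mu}[w_z]=1$ for all $z$. Equivalently, each row of $A$ sums to zero.

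**Mixed ratios as a special case.** Suppose each row has the form $A_z=\theta(\delta_z-\delta_{z'})$, where $\theta\in[0,\frac12)$ and $z'$ may depend on $z$. Then

$$
w_z=\frac{(1-\theta)\,d_z^\pi+\theta\, d_{z'}^\pi}{d_z^\mu}.
$$

We call such weights *mixed ratios*. They are exact marginalized IS ratios for a start that is confused with another pair with probability $\theta$. They are non-negative and normalized, and their local contraction rate is $2\theta$.

### 2.3 Hard and soft policy iteration

Fix $\alpha\in(0,1]$. Starting from any $(\pi_0,Q_0)$, let $g_k$ be a deterministic greedy policy for $Q_k$ and set

$$
\pi_{k+1}=(1-\alpha)\pi_k+\alpha g_k,\qquad Q_{k+1}=\mathcal M_{\pi_{k+1}}^{w_{k+1}}Q_k. \tag{3}
$$

The update is *hard* if $\alpha=1$ and *soft* otherwise.

A *weight rule* is a fixed map from target policies to weights. A *trap* is a periodic orbit of (3) under a weight rule such that:

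- every policy on the orbit is suboptimal;
- every greedy action on the orbit is unique;
- the orbit attracts all nearby initial conditions.

A trap therefore relies neither on tie-breaking nor on an exact initialization.

**Remarks on notations.** Unmarked norms are sup norms, $\eta\in(0,1)$, and $0^0=1$. We write

$$
\kappa=\frac{\alpha}{1-\gamma+\gamma\alpha},\qquad
\Lambda=\frac{\eta}{1-\eta}\,2\gamma\kappa H^2,\qquad
\Lambda_0=\frac{\eta}{1-\eta}\,\gamma(\kappa H^2+\alpha H).
$$

Note that $\alpha\le\kappa$, that $\frac12\min\{1,\alpha H\}\le\kappa\le\min\{1,\alpha H\}$, and that $\Lambda_0\le\Lambda$.

## 3 Marginalized Operators in Policy Iteration

We first give a sufficient condition for convergence, and then show that it is sharp. All proofs are in the appendices.

### 3.1 A sufficient condition

**Proposition 1.** *Suppose every operator in (3) has contraction rate at most $\eta$, and $\Lambda<1$. Let $\Psi_k=\max\{\|V^*-V^{\pi_k}\|,\,2H^2\|Q_k-Q^{\pi_k}\|\}$. Then, on every finite MDP and from every initialization,*

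$$
\Psi_k\le 2\Big(1-\frac{1-\Lambda}{2}\min\Big\{\frac{\alpha}{H},\,1-\eta\Big\}\Big)^k\Psi_0 .
$$

*In particular, $Q_k\to Q^*$. For normalized weights, the same holds with $\Lambda_0$ in place of $\Lambda$.*

The weights and the behavior policy may change arbitrarily between iterations. The first statement applies to any evaluation method that reduces the sup-norm error by a factor $\eta$.

### 3.2 The exact threshold for hard updates

For $\alpha=1$, the conditions $\Lambda<1$ and $\Lambda_0<1$ become, respectively,

$$
\eta<\eta^*:=\frac{(1-\gamma)^2}{1+\gamma^2}\qquad\text{and}\qquad \eta<(1-\gamma)^2 .
$$

Neither constant can be increased.

**Proposition 2.** *Let $\alpha=1$. In each of the following cases there are a finite deterministic MDP with two actions, a behavior policy, and a weight rule of contraction rate at most $\eta$ for which (3) has a trap.*

1. *$\eta>\eta^*$, with general weights.*
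2. *$\eta>(1-\gamma)^2$, with normalized weights.*
3. *$\eta\ge 2(1-\gamma)^2/\gamma$, with mixed ratios.*

*For each target policy, the weights equal the exact marginalized IS ratios at all but at most two starting pairs.*

With the one-step operator, whose rate is $\gamma$, hard policy iteration is value iteration and always converges. Hence replacing an operator by a far more contractive one can destroy convergence.

### 3.3 The threshold for soft updates

The proof of Proposition 1 combines several worst cases, and one might expect that a slowly moving policy cannot realize them together. Up to a constant, it can.

**Proposition 3.** *There is a universal constant $C$ with the following property. For all $\gamma,\eta\in(0,1)$ and $\alpha\in(0,1]$ with $\Lambda\ge C$, there are a finite MDP, a behavior policy, and a weight rule for which (3) has a trap. The rule uses only mixed ratios of contraction rate at most $\eta$.*

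The proof gives the unoptimized value $C=2^{66}$. It determines the scaling of the boundary but not its location at practical discounts.

**Corollary 1.** *Let $\eta\ge\frac12$ and $H^2\ge 2C$. Iteration (3) always converges if $\alpha\le\frac12(1-\eta)(1-\gamma)^3$. It can have a trap if $\alpha\ge4C(1-\eta)(1-\gamma)^3$.*

## 4 Understanding the Thresholds

The three factors of $\Lambda$ describe one trip around the feedback loop.

- A sustained evaluation error $\epsilon$ can cause a loss of $2\gamma H^2\epsilon$ in Q-values.
- One policy update can recover a fraction $\kappa$ of this loss, which moves the evaluation target.
- If the target moves by $J$ at every step, the operator can lag behind it by $\eta J/(1-\eta)$.

The errors that sustain a trap are therefore created by policy *improvements*. The weights carry those errors to pairs where they cause new mistakes.

### 4.1 Ring MDP

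Proposition 2 uses a ring in which each state can move on for free or stay at a cost. At each iteration, exactly one state wrongly stays. The mistake is then corrected, so the value of entering that state jumps. A small fraction of the resulting evaluation error is enough to mislead another state, and the mistake travels around the ring forever.

For example, take $\gamma=0.99$ and 500 states. It suffices that one starting pair is confused with another with probability $1.02\times10^{-4}$. The operator reduces every evaluation error by a factor of more than 4900. Yet every policy on the orbit attains the lowest possible value at some state.

**Related work on inexact policy iteration.** The $H^2$ amplification of additive errors is classical, as is a chain on which it is tight (Bertsekas and Tsitsiklis, 1996, Section 6.2; see also Lesner and Scherrer, 2013). Our ring is a closed version of that chain. In the classical example the errors are supplied externally, whereas here a contraction with the correct fixed point must regenerate them.

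Gargiani et al. (2024) control evaluation through the relative Bellman residual. For a general discount and a tolerance below $(1-\gamma)/(1+\gamma)$, they obtain local convergence, and global convergence to a neighborhood of $V^*$. For the relative error criterion, Propositions 1 and 2 give global convergence to the optimum with the exact threshold.

Cycles are also known for asynchronous policy iteration (Williams and Baird, 1993). Munos et al. (2016) prove convergence of Retrace in control using the structure of its traces and a pessimistic initialization. Our traps have residual vectors with negative entries and do not fall under their theorem.

### 4.2 Sudden improvement under small steps

For small $\alpha$, a state needs about $1/\alpha$ iterations to commit to a bad action, so the mistake cannot simply be passed along as in the ring. Moreover, a value can increase by order $\alpha H$ times the worst loss only if large advantages remain unexploited along most of a trajectory. A nearly greedy update starts to exploit advantages as soon as they appear.

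Appendix B overcomes these obstacles separately. First, a chain of states is made to chase exits whose values deteriorate just after they are chosen. This sustains a loss of order $H^2$ with errors of order one. When the errors stop, the chain recovers an amount of order $H^2$ within a window of $O(1/\alpha)$ iterations.

Second, the recovery is passed through a cascade of *gates*. A gate is a small MDP that leads to its input only if a certain action is taken sufficiently often. Under exactly greedy soft updates, its value reproduces the rise of its input in half the time and with almost the same height. After $O(\log H)$ gates, the window has length $O(1/\kappa)$, and only a constant fraction of the height has been lost.

**Related ideas.** Mixture updates go back to Kakade and Langford (2002). Their error propagation is studied by Scherrer (2014) and Kemertas and Jepson (2022). Proposition 1 is a small-gain argument of the kind used for actor-critic methods by Olshevsky and Gharesifard (2023) and Hamza and Chen (2026). The latter paper also contains the Q-function form of inequality (5) below. These works give upper bounds and sufficient conditions. We are not aware of an earlier matching lower bound on the timescale separation for general contractive critics. Sharpening a probability by repeated trials is a classical idea (Moore and Shannon, 1956), which we use here to shorten a rise in iteration time.

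### 4.3 Delayed versus soft updates

Another way to slow down the policy is to update it less often, as in TD3 (Fujimoto et al., 2018).

**Corollary 2.** *Let $\alpha=1$, and apply an operator of rate at most $\eta$ exactly $m$ times between policy updates. The iteration always converges if $\eta^m<\eta^*$. It can have a trap if $\eta^m>\eta^*$.*

Take $\eta=\frac12$. The critical delay is $\log_2((1+\gamma^2)H^2)$. At $\gamma=0.99$, fifteen applications suffice and fourteen do not. With a delay of $\lceil\log_2(8H^2)\rceil$, the bound of Proposition 1 halves every $O(H\log H)$ applications. In contrast, a soft update with a universal guarantee needs $\Omega(H^3)$ applications just to halve the probability of one bad action.

## 5 Conclusion

We have determined how much contraction guarantees that marginalized operators can be used in policy iteration. The threshold is exact for hard and delayed updates, and tight up to a universal constant for soft updates. Non-negativity and normalization of the weights change it by at most a constant factor.

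We have not settled the boundary case $\Lambda=1$ or the best constant for soft updates. It would also be useful to know which estimators of TD weights have enough additional structure to exclude traps above the threshold.

# APPENDICES

## A Proof of theoretical results

### A.1 Two auxiliary lemmas

**Lemma 1.** *Let $\pi'=(1-\alpha)\pi+\alpha g$, where $Q^\pi(x,g(x))\ge\max_aQ^\pi(x,a)-s$ for all $x$. Put $\ell=\|V^*-V^\pi\|$. Then*

$$
-\alpha Hs\le V^{\pi'}-V^\pi\le\kappa\ell, \tag{4}
$$

$$
\|V^*-V^{\pi'}\|\le(1-\alpha/H)\,\ell+\alpha Hs. \tag{5}
$$

*Proof.* Write $V=V^\pi$ and $V'=V^{\pi'}$. Let $P_\pi$, $\mathcal T_\pi$ and $\mathcal T$ be the transition matrix, Bellman operator and optimality operator on states. Since $\mathcal T_gV\ge\mathcal TV-s$ and $\mathcal TV\ge V$,

$$
V'-V=\alpha(I-\gamma P_{\pi'})^{-1}(\mathcal T_gV-V)\ge\alpha(\mathcal TV-V)-\alpha Hs .
$$

This gives the lower bound in (4). It also gives $V^*-V'\le(1-\alpha)(V^*-V)+\alpha(V^*-\mathcal TV)+\alpha Hs$, which implies (5).

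For the upper bound in (4), write

$$
V'-V=\alpha(\mathcal T_gV'-V)+(1-\alpha)\gamma P_\pi(V'-V).
$$

As $\mathcal T_gV'\le V^*$, the number $u=\max_x(V'-V)(x)$ satisfies $u\le\alpha\ell+(1-\alpha)\gamma u$. Hence $u\le\kappa\ell$. ∎

**Lemma 2.** *Suppose every $d_z^\mu$ has full support. Let $(\bar\pi_k,\bar Q_k,A_k)$ be periodic, with distinct suboptimal policies within a period. Suppose that $\bar Q_k$ has a unique greedy policy $g_k$, that $\|A_k\|\le\eta$, and that*

$$
\bar\pi_{k+1}=(1-\alpha)\bar\pi_k+\alpha g_k,\qquad
\bar Q_{k+1}-Q^{\bar\pi_{k+1}}=A_{k+1}(\bar Q_k-Q^{\bar\pi_{k+1}}).
$$

*Then this orbit is a trap for a weight rule whose error matrices are all among the $A_k$.*

*Proof.* Given $\pi$, choose a nearest $\bar\pi_k$ and use the weights (2) with $A=A_k$. By (1), the sequence is an orbit of (3).

Start close to $(\bar\pi_0,\bar Q_0)$. As long as the greedy policies agree with the $g_k$, we have $\pi_k-\bar\pi_k=(1-\alpha)^k(\pi_0-\bar\pi_0)$. The rule therefore selects $A_k$, and

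$$
\|Q_k-\bar Q_k\|\le\eta\|Q_{k-1}-\bar Q_{k-1}\|+2\|Q^{\pi_k}-Q^{\bar\pi_k}\| .
$$

The map $\pi\mapsto Q^\pi$ is continuous, and the finitely many action gaps on the orbit are positive. By induction, the greedy policies agree forever if the initial distance is small enough. Both distances then tend to zero. ∎

### A.2 Proof of Proposition 1

Let $\ell_k=\|V^*-V^{\pi_k}\|$ and $s_k=2\|Q_k-Q^{\pi_k}\|$. Lemma 1 applies with $s=s_k$. By (4), all entries of $Q^{\pi_{k+1}}-Q^{\pi_k}$ lie in $[-\gamma\alpha Hs_k,\ \gamma\kappa\ell_k]$. Hence

$$
s_{k+1}\le\eta\big(s_k+2\gamma\max\{\kappa\ell_k,\ \alpha Hs_k\}\big).
$$

Put $\sigma=(1+\Lambda)/2$ and $\Phi_k=\max\{\sigma\ell_k,H^2s_k\}$. Both terms in the maximum in the display are at most $\kappa\Phi_k/\sigma$. Together with (5), this gives

$$
\sigma\ell_{k+1}\le\Big(1-\frac{\alpha}{H}(1-\sigma)\Big)\Phi_k,\qquad
H^2s_{k+1}\le\Big(\eta+(1-\eta)\frac\Lambda\sigma\Big)\Phi_k. \tag{6}
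$$

Both $1-\sigma$ and $1-\Lambda/\sigma$ are at least $(1-\Lambda)/2$. Since $\Phi_k\le\Psi_k\le2\Phi_k$, the first claim follows.

For normalized weights, $A$ annihilates constant vectors, so $2\|Ae\|\le\eta(\max e-\min e)$ for every $e$. Therefore

$$
s_{k+1}\le\eta(s_k+\gamma\kappa\ell_k+\gamma\alpha Hs_k).
$$

Taking $\sigma=(1+\Lambda_0)/2$ gives (6) with $\Lambda_0$ in place of $\Lambda$. ∎

### A.3 Proof of Proposition 2

The states are $\mathbb Z_N$, with $N\ge3$. The pair $\mathsf m_x$ (move) leads from $x$ to $x-1$ with reward $0$. The pair $\mathsf s_x$ (stay) remains at $x$ with reward $-(1-\gamma)$. Thus $V^*=0$. Take $\mu$ uniform, so that every $d_z^\mu$ has full support.

Let $\bar\pi_k$ stay at state $k$ and move elsewhere. Then

$$
Q^{\bar\pi_k}(\mathsf m_{k+j})=-\gamma^j\quad(1\le j\le N),\qquad
Q^{\bar\pi_k}(\mathsf s_{k+j})=-(1-\gamma)-\gamma^{j+1}\quad(0\le j<N).
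$$

Moving is strictly better everywhere. The gap is $1-\gamma^N$ at state $k$, and $(1-\gamma)(1-\gamma^j)$ at state $k+j$ for $1\le j<N$. In particular, the gap at $k+1$ is $(1-\gamma)^2$.

We verify the conditions of Lemma 2, writing $e_k=\bar Q_k-Q^{\bar\pi_{k+1}}$. Unspecified rows of $A_{k+1}$ are zero, which by (2) corresponds to exact ratios.

*Cases 1 and 2.* Let $\bar Q_k=Q^{\bar\pi_k}+\epsilon(\delta_{\mathsf s_{k+1}}-\delta_{\mathsf m_{k+1}})$. If $2\epsilon>(1-\gamma)^2$, its unique greedy policy is $\bar\pi_{k+1}$. We have

$$
e_k(\mathsf m_{k+1})=-(\epsilon+\gamma-\gamma^N),\qquad e_k(\mathsf s_{k+1})=\epsilon+\gamma-\gamma^2 .
$$

Let $A_{k+1}$ have row $v$ at $\mathsf m_{k+2}$ and row $-v$ at $\mathsf s_{k+2}$. The orbit closes if $\langle v,e_k\rangle=-\epsilon$.

In case 1, take $v=\eta\,\delta_{\mathsf m_{k+1}}$. The orbit closes for

$$
2\epsilon=\frac{2\eta}{1-\eta}(\gamma-\gamma^N).
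$$

In case 2, take $v=\frac\eta2(\delta_{\mathsf m_{k+1}}-\delta_{\mathsf s_{k+1}})$, whose entries sum to zero. The orbit closes for

$$
2\epsilon=\frac{\eta}{1-\eta}(2\gamma-\gamma^2-\gamma^N).
$$

As $N\to\infty$, the ratio $2\epsilon/(1-\gamma)^2$ tends to $\Lambda>1$ in case 1 and to $\Lambda_0>1$ in case 2. So any sufficiently large $N$ works.

*Case 3.* Choose $N$ with $\gamma^{N-2}<1-\gamma$. Let $\bar Q_k=Q^{\bar\pi_k}+s\,\delta_{\mathsf s_{k+1}}$, and let $A_{k+1}$ have row $\frac\eta2(\delta_{\mathsf s_{k+2}}-\delta_{\mathsf m_{k+1}})$ at $\mathsf s_{k+2}$. This is a mixed ratio. Now $e_k(\mathsf s_{k+2})=\gamma^2-\gamma^3$ and $e_k(\mathsf m_{k+1})=\gamma^N-\gamma$. The orbit closes for

$$
s=\tfrac\eta2(\gamma+\gamma^2-\gamma^3-\gamma^N)>\tfrac{\eta\gamma}{2}\ge(1-\gamma)^2 ,
$$

so the unique greedy policy is again $\bar\pi_{k+1}$. ∎

### A.4 Proof of Proposition 3

A periodic sequence $(g_k)_{k\in\mathbb Z}$ of deterministic policies determines a periodic solution of the policy update,

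$$
\pi_k=\sum_{n\ge0}\alpha(1-\alpha)^n g_{k-1-n}. \tag{7}
$$

We say that $x$ *plays* $g_k(x)$ at time $k$, and write $V_k=V^{\pi_k}$. The sequence is a *1-greedy cycle* if $Q^{\pi_k}(x,g_k(x))\ge\max_aQ^{\pi_k}(x,a)-1$ for all $k$ and $x$. The following lemma is proved in Appendix B.

**Lemma 3.** *For all $\gamma$ and $\alpha$, there are a finite MDP, a 1-greedy cycle and a number $J\ge2^{-58}\kappa H^2$ such that:*

- *(a) $V_{k+1}(o)-V_k(o)\ge J$ for some state $o$ and some $k$.*
- *(b) $V_{k+1}\ge V_k-J/2$ for all $k$.*
- *(c) If $g_k(x)$ is not the unique maximizer of $Q^{\pi_k}(x,\cdot)$, then $z=(x,g_k(x))$ satisfies $Q^{\pi_{n+1}}(z)-Q^{\pi_n}(z)\le\gamma J/2$ for all $n$.*

**Constants.** Assume $\Lambda\ge2^{66}$ and put

$$
D=\frac{\gamma J}{2},\qquad S=\frac{\eta D}{2(1-\eta)}\ge2^{-61}\Lambda\ge32 .
$$

If $\eta\le\frac23$, set $\epsilon^+=\epsilon^-=0$. If $\eta>\frac23$, then $S>D$, and we set

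$$
\epsilon^+=\tfrac\eta2(S+2D),\qquad\epsilon^-=\tfrac\eta2(S-D),
$$

so that $\epsilon^++\epsilon^-=S$. In both cases,

$$
\tfrac\eta2(\epsilon^-+D)\ge2. \tag{8}
$$

Indeed, the left side equals $(1-\eta)S\ge S/3$ in the first case, and is at least $\eta^2S/4\ge S/9$ in the second.

**The MDP.** Let $T$ be the period in Lemma 3. Take $T$ disjoint copies of its MDP, and let copy $j$ play $g_{k+j}$ at time $k$. Add the following, all with zero rewards:

- For each copy, a state with one action leading to that copy's state $o$. We call these pairs *probes*.
- An absorbing state, whose self-loop is the pair $z^+$.
- A clock state with $T$ actions leading to the absorbing state. It plays action $k\bmod T$.

From now on, $g_k$ and $\pi_k$ refer to the combined MDP. The clock makes the $T$ policies distinct. Its Q-values are constant, so property (c) still holds. Every $\pi_k$ is suboptimal, since at each step a value strictly increases in some copy.

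Finally, give every state a restart action leading to a uniformly random state. It is never played, so it changes no existing value. Choose its reward so negative that, under every $\pi_k$, it is worse than the played action by more than $\epsilon^-+1$. With $\mu$ uniform, every $d_z^\mu$ now has full support.

**The orbit.** Let $\bar Q_k=Q^{\pi_k}+\xi_k$, where

$$
\xi_k(z)=
\begin{cases}
\epsilon^+ & \text{if } z=z^+,\\
-\epsilon^- & \text{if } z \text{ is a probe},\\
2 & \text{if } z=(x,g_k(x)) \text{ and } g_k(x) \text{ is not the unique maximizer of } Q^{\pi_k}(x,\cdot),\\
0 & \text{otherwise.}
\end{cases}
$$

Then $g_k$ is the unique greedy policy of $\bar Q_k$. Put

$$
e_k=\bar Q_k-Q^{\pi_{k+1}}=\xi_k-(Q^{\pi_{k+1}}-Q^{\pi_k}).
$$

By Lemma 2, it remains to find, for every $k$ and $z$, a pair $z'$ and a number $\theta\in[0,\eta/2]$ with

$$
\xi_{k+1}(z)=\theta\,\big(e_k(z)-e_k(z')\big).
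$$

We have $e_k(z^+)=\epsilon^+$. By (b), every probe $z$ has $e_k(z)\le-\epsilon^-+D$. By (a) and the time shifts, for each $k$ some probe $z_k^-$ has $e_k(z_k^-)\le-\epsilon^--2D$.

If $\xi_{k+1}(z)=0$, take $\theta=0$. Three cases remain, and the first two occur only when $\eta>\frac23$.

- If $z=z^+$, take $z'=z_k^-$. Then $e_k(z)-e_k(z')\ge S+2D=2\epsilon^+/\eta$.
- If $z$ is a probe, take $z'=z^+$. Then $e_k(z)-e_k(z')\le-(S-D)=-2\epsilon^-/\eta$.
- Otherwise $\xi_{k+1}(z)=2$. Since $\xi_k(z)\ge0$, property (c) gives $e_k(z)\ge-D$. Take $z'=z_k^-$. By (8), $e_k(z)-e_k(z')\ge\epsilon^-+D\ge4/\eta$.

In each case the difference has the sign of $\xi_{k+1}(z)$ and magnitude at least $2|\xi_{k+1}(z)|/\eta$. A suitable $\theta$ therefore exists. ∎

### A.5 Proofs of the corollaries

*Corollary 1.* If $\alpha\le(1-\eta)/(2H^3)$, then $\kappa\le\alpha H$ gives $\Lambda\le\eta\gamma<1$. For the other direction, $\eta\ge\frac12$ and $\gamma\ge\frac12$ give

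$$
\Lambda\ge\frac{H^2\min\{1,\alpha H\}}{4(1-\eta)},
$$

which is at least $C$ under the stated assumptions. ∎

*Corollary 2.* The $m$-fold operator has error matrix $A^m$, so convergence follows from the proof of Proposition 1 with rate $\eta^m$.

For the trap, modify case 1 of Section A.3 by also placing the row $v=\eta\,\delta_{\mathsf m_{k+1}}$ at $\mathsf m_{k+1}$ and at $\mathsf s_{k+1}$. Then $A_{k+1}^m=\eta^{m-1}A_{k+1}$. Also lower both entries of $\bar Q_k$ at state $k$ by $\epsilon$. This changes neither the greedy policy nor $e_k(\mathsf m_{k+1})$. The computation of case 1 and the proof of Lemma 2 now apply with $A_k^m$ and $\eta^m$ in place of $A_k$ and $\eta$. ∎

## B Construction of a cycle with a sudden improvement

We prove Lemma 3. A *terminal* state is an absorbing state with zero reward.

### B.1 Short horizons

Suppose $H<2^{19}$, and let $T=\lceil3/\alpha\rceil$. Take one state $o$ with actions $i=0,\dots,T-1$, where action $i$ has reward $-i/T$ and leads to a terminal state. Let $g_k(o)=k\bmod T$. This cycle is 1-greedy, and all Q-values are constant in $k$, so (c) holds. By (7),

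$$
V_{k+1}(o)-V_k(o)=\sum_{n\ge0}\alpha(1-\alpha)^n\,\mathbb I[k\equiv n \bmod T]-\frac1T .
$$

This is always at least $-\alpha/3$, and it is at least $2\alpha/3$ at $k=0$. Take $J=2\alpha/3$. Since $\kappa H^2\le\alpha H^3\le2^{57}\alpha$, Lemma 3 follows.

In the rest of this appendix, $H\ge2^{19}$.

### B.2 Parameters and the chain

Let $B\ge1$ be the least integer with $(1-\alpha)^B\le\frac12$. Then $(1-\alpha)^{B-1}\ge\frac12$. Also $\alpha B\le1.2$: this is clear if $B=1$, and otherwise $\alpha<\frac12$ and $\alpha(B-1)\le\ln2$. Define

$$
M=2+\lceil\log_2H\rceil,\qquad N=\lceil H\rceil,\qquad\rho=\gamma^2H/32,\qquad\iota(k)=\lfloor k/B\rfloor\bmod M .
$$

Choose the following integers:

- $t_1\ge0$, the largest integer with $(1-\alpha)^{t_1}\ge16/H$;
- $\tau_0$, the least power of two with $\tau_0\ge11B$;
- $W\ge1$, with $(1-\alpha)^W\le\alpha$;
- $T_2=t_1+4\tau_0$;
- $T_1\ge3B(N+1)+W$, such that $T=T_1+T_2$ is a multiple of $MB$.

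One period consists of *phase I*, $-T_1\le k<0$, and *phase II*, $0\le k<T_2$.

**Sinks.** There are states $u_0,\dots,u_{M-1}$. Each has two self-loops: *good*, with reward $0$, and *bad*, with reward $-1$. In phase I, $u_i$ plays bad exactly when $\iota(k-B+1)=i$. In phase II it plays good. The two Q-values at a sink differ by one, so both choices are 1-greedy. Writing $p_k(i)=\pi_k(\text{bad}\mid u_i)$, we have $V_k(u_i)=-Hp_k(i)$.

Let $n=\lfloor k/B\rfloor$. Sink $\iota(k)$ can play bad only in the intervals $[n'B+B-1,\ n'B+2B-2]$ with $n'\equiv n \pmod M$. None of these meets $[k-(M-2)B,\ k-1]$. Hence

$$
p_k(\iota(k))\le2^{-(M-2)}\le1/H. \tag{9}
$$

**Chain.** There are states $x_0,\dots,x_N$. Each has $M$ *exit* actions, where exit $i$ leads to $u_i$ with reward $0$. For $j\ge1$, state $x_j$ also has a *move* action, which leads to $x_{j-1}$ with reward $\rho$.

- In phase I, $x_j$ plays move if $j\ge1$ and $Q^{\pi_k}(x_j,\text{move})>0$. Otherwise it plays exit $\iota(k)$.
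- In phase II, $x_j$ plays a maximizer of $Q^{\pi_k}(x_j,\cdot)$, preferring exits in ties.

The Q-values at $x_j$ depend only on the sinks and on $x_0,\dots,x_{j-1}$. These rules and (7) therefore define a periodic sequence by induction on $j$.

All exits have non-positive Q-values, and by (9) exit $\iota(k)$ has Q-value at least $-1$. So the cycle is 1-greedy. Move is played only when it is the unique maximizer.

Every action played in phase II is exactly greedy. By (4) with $s=0$,

$$
V_0\le V_1\le\dots\le V_{T_2}. \tag{10}
$$

All states added later will play exactly greedy actions, so (10) will remain true.

### B.3 Building and releasing a loss

We first claim that

$$
V_k(x_j)\le-\gamma H/32\qquad\text{for }-T_1+3B(j+1)\le k\le0. \tag{11}
$$

We use induction on $j$. For $k\in[-T_1+3Bj,\,0]$, all Q-values at $x_j$ are non-positive. For $j=0$ this is immediate. For $j\ge1$ the induction hypothesis gives $Q^{\pi_k}(x_j,\text{move})\le\rho-\gamma^2H/32=0$. Hence $x_j$ plays exit $\iota(k)$ throughout $[-T_1+3Bj,\,-1]$.

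Fix $k$ as in (11). Choose $n$ such that $s:=k-1-(nB+2B-2)$ lies in $[0,B-1]$, and put $i=n\bmod M$. The interval $[nB,\,nB+2B-2]$ is contained in $[k-3B,\,k-1]$. State $x_j$ plays exit $i$ at its first $B$ times, and sink $i$ plays bad at its last $B$ times. By (7),

$$
p_k(i)\ge(1-\alpha)^s\big(1-(1-\alpha)^B\big)\ge\tfrac14,
$$

$$
\pi_k(\text{exit }i\mid x_j)\ge(1-\alpha)^{s+B-1}\big(1-(1-\alpha)^B\big)\ge\tfrac18 .
$$

This exit contributes at most $-\gamma H/32$ to $V_k(x_j)$, and all other contributions are non-positive. This proves (11).

**Rises.** A state $y$ has a *rise* of height $a>0$ and width $\tau$ if there are a level $L\ge0$ and a time $t\ge0$, with $t+\tau\le T_2$, such that

$$
V_k(y)\le L\quad(-W\le k\le t),\qquad V_{t+\tau}(y)>L+a .
$$

We say that the rise *ends* at $t+\tau$.

We show that $x_N$ has a rise of height $2^{-7}H^2$ and width $\tau_0$, with $t=t_1$ and $L=\rho H/8$.

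For $-W\le k\le0$, the upper bound follows from (11). Each chain state played exits during the last $B$ steps of phase I. So for $0\le k\le t_1$, its exit probability under $\pi_k$ is at least $\frac12(1-\alpha)^k\ge8/H$. The expected number of moves from $x_N$ is then at most $H/8$. All other rewards are non-positive, so $V_k(x_N)\le L$.

For $0\le k\le T_2$ we have $p_k(i)\le(1-\alpha)^k$, and hence $V_k(x_j)\ge-\gamma H(1-\alpha)^k$. For $6B\le k<T_2$, every move therefore has Q-value at least $\rho-\gamma^2H/64>0$ and is played.

Now take $k=t_1+\tau_0$. All $p_k(i)$, and the exit probabilities at $x_1,\dots,x_N$, are at most

$$
(1-\alpha)^{k-6B}\le(1-\alpha)^{t_1+1}(1-\alpha)^{4B}\le1/H .
$$

So each sink has value at least $-1$, and the $n$-th move from $x_N$ occurs with probability at least $\gamma^n$ for $n\le N$. Using $\gamma^{2N}\le e^{-2}$ and $H\ge2^{19}$,

$$
V_k(x_N)\ge\rho\sum_{n=1}^N\gamma^{2n-1}-1\ge0.42\,\rho H-1>L+2^{-7}H^2 .
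$$

**Bisection.** A rise of height $a$ and even width $\tau$ yields one of height $a/2$ and width $\tau/2$ that ends no later. If $V_{t+\tau/2}(y)>L+a/2$, keep $L$ and $t$. Otherwise use level $L+a/2$ and time $t+\tau/2$, which is valid by (10).

We have $\alpha\tau_0<22\alpha B<32$. After at most seven bisections, $x_N$ therefore has a rise of height $2^{-14}H^2$ that ends by time $t_1+\tau_0$. Its width $\tau$ is a power of two, with $\tau=1$ or $\alpha\tau\le\frac14$.

### B.4 Sharpening a rise

Bisection halves the height along with the width. A gate halves the width while nearly preserving the height.

**Lemma 4.** *Suppose $y$ has a rise of height $a$ and even width $\tau$, ending by time $T_2-3\tau/2$. Suppose also that $2^{22}/H\le\alpha\tau\le\frac14$. Then one can add finitely many states, without changing existing values, so that:*

- *each new state always plays its unique greedy action;*
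- *some new state has a rise of width $\tau/2$ and height $\big(1-259/\sqrt{\alpha\tau H}\big)\,a$, ending at most $3\tau/2$ later.*

*Proof.* The inequality at the end of a rise is strict. We may therefore increase $L$ slightly so that $V_k(y)\ne L$ for all $k$. Define

$$
q_k=\sum_{n\ge0}\alpha(1-\alpha)^n\,\mathbb I[V_{k-1-n}(y)>L].
$$

Since $\alpha\le\frac18$ and the indicator takes both values in each period, $0<q_k<1$.

Let $t^*$ be the first $k\ge0$ with $V_k(y)>L$. Then $t<t^*\le t+\tau$, and $q_{t^*}\le(1-\alpha)^W\le\alpha$. By (10), $q_{k+1}-q_k=\alpha(1-q_k)$ for $t^*\le k<T_2$. Put $t^-=t^*+\tau$, $t^+=t^*+3\tau/2\le T_2$, and $q^\pm=q_{t^\pm}$. Then

$$
q^+\le\alpha+\tfrac32\alpha\tau\le2\alpha\tau\le\tfrac12,\qquad q^+-q^-\ge\tfrac14\alpha\tau .
$$

Set

$$
h=\Big\lceil\sqrt{H/(\alpha\tau)}\Big\rceil,\qquad c^*=\Big\lceil\tfrac h2(q^-+q^+)\Big\rceil,\qquad F(q)=\mathbb P\big(\mathrm{Bin}(h,q)\ge c^*\big).
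$$

By Chebyshev's inequality,

$$
\max\{F(q^-),\,1-F(q^+)\}\le\frac{4q^+}{h(q^+-q^-)^2}\le\frac{128}{h\alpha\tau}. \tag{12}
$$

Add a terminal state, and states $(n,c)$ for $0\le c\le n\le h$, with the following actions.

- For $n<h$, the action *skip* leads to $(n+1,c)$ with reward $0$.
- Call $(n,c)$ *undecided* if $c<c^*\le c+h-n$. Such a state also has the action *count*, which leads to $(n+1,c+1)$ with reward $0$.
- State $(h,c)$ has one action. If $c\ge c^*$, it leads to $y$ with reward $-\gamma L$. Otherwise it leads to the terminal state with reward $0$.

At time $k$, all undecided states play count if $V_k(y)>L$, and skip otherwise. By (7), each of them counts with probability $q_k$ under $\pi_k$. Backward induction on $n$ gives

$$
V_k(n,c)=\gamma^{h-n+1}\,\mathbb P\big(c+\mathrm{Bin}(h-n,q_k)\ge c^*\big)\,\big(V_k(y)-L\big).
$$

At an undecided state, the Q-value of count minus that of skip is therefore

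$$
\gamma^{h-n+1}\,\mathbb P\big(\mathrm{Bin}(h-n-1,q_k)=c^*-c-1\big)\,\big(V_k(y)-L\big).
$$

The probability here is positive, so the played action is always the unique maximizer.

Consider $y'=(0,0)$, whose value is $V_k(y')=\gamma^{h+1}F(q_k)(V_k(y)-L)$. This is non-positive on $[-W,0]$, and non-decreasing on $[0,T_2]$ by (10). So it is at most $L':=V_{t^-}(y')\ge0$ on $[-W,t^-]$.

Since $t^-\ge t+\tau$, we have $V_{t^+}(y)\ge V_{t^-}(y)>L+a$. By (12),

$$
\begin{aligned}
V_{t^+}(y')-L'
&>\gamma^{h+1}\big(F(q^+)-F(q^-)\big)\,a\\
&\ge\Big(1-\frac{h+1}{H}-\frac{256}{h\alpha\tau}\Big)a
\ \ge\ \Big(1-\frac{259}{\sqrt{\alpha\tau H}}\Big)a .
\end{aligned}
$$

The last step uses $\sqrt{H/(\alpha\tau)}\le h$ and $h+1\le3\sqrt{H/(\alpha\tau)}$. This is the required rise. ∎

### B.5 Proof of Lemma 3 for long horizons

Start from the rise obtained in Section B.3. Apply Lemma 4 repeatedly, for as long as $\tau\ge2$ and $\alpha\tau H\ge2^{22}$.

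The widths halve at each application. The total delay is therefore at most $3\tau_0$, so the timing hypothesis of Lemma 4 always holds. The relative losses of height form a geometric sequence with sum at most

$$
\frac{259\cdot2^{-11}}{1-2^{-1/2}}<\frac12 .
$$

We end with a state $o$ that has a rise of height at least $2^{-15}H^2$ and width at most $\max\{1,\,2^{22}/(\alpha H)\}$. At one step of this rise, its value increases by at least

$$
J:=2^{-15}H^2\min\{1,\,2^{-22}\alpha H\}\ \ge\ 2^{-37}\kappa H^2 .
$$

This proves (a).

Since $H\ge2^{19}$, we have $J\ge2\alpha H$. The cycle is 1-greedy, so (4) with $s=1$ gives $V_{k+1}\ge V_k-\alpha H\ge V_k-J/2$. This proves (b).

Finally, a played action can fail to be the unique maximizer only if it is an exit or an action at a sink. The Q-value of such a pair is a constant minus $\gamma Hp_k(i)$ for some $i$. Since $|p_{k+1}(i)-p_k(i)|\le\alpha$, it changes by at most $\gamma\alpha H\le\gamma J/2$ per step. This proves (c). ∎
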